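# The Sharp Converse of the Comparison Theorem for a Class of Parallel Nonlinear Relaxation Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—For complementarity problems with Z-functions, Bai proved that the nonlinear multisplitting AOR iterates from a feasible vector can only improve when the acceleration factor is raised from $\omega$ to $\omega'\le1$, the relaxation factor $r\in[0,1]$ being fixed. We determine how large this improvement can be over all dimensions. The supremum of the ratio of the two asymptotic rates is $\lceil\ln(1-\omega')/\ln(1-\omega)\rceil$ for $\omega'<1$ and is infinite for $\omega'=1$. More precisely, for every Lipschitz constant $K\ge1$ of one sweep in the maximum norm, we bound the slower rate from below in terms of the faster one. Nonsmooth M-functions with the point Jacobi splitting show that the bound is best possible at every positive rate below the maximal one. Finally, an example with three overlapping blocks shows that the comparison theorem does not extend to $r$.

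**Keywords**—Nonlinear complementarity problem, Nonlinear multisplitting, Comparison theorem, M-function, Convergence rate.

## 1. INTRODUCTION

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a vector $x^*$ with

$$x^*\ge0,\qquad F(x^*)\ge0,\qquad (x^*,F(x^*))=0.\tag{1.1}$$

Monotone underrelaxation methods were studied by Rheinboldt [2] for equations and by Moré [3] for (1.1). Bai [1] extended them to the parallel nonlinear multisplitting AOR method, or NMAOR $(r,\omega)$-method. His comparison theorem [1, Theorem 2] states that, for $0<\omega<\omega'\le1$, the iterates for $\omega'$ lie between the solution and the iterates for $\omega$. A related comparison of splittings is given in [4].

Such theorems do not say how much is gained. If one sweep is affine, with a nonnegative matrix $B$ of spectral radius less than one, the convergence factor is $1-\omega(1-\rho(B))$. The rates on slowly converging problems then have a ratio close to $\omega'/\omega$. Linearization gives the same kind of information near a regular solution [5]. We know of no sharp quantitative comparison under the nonlinear hypotheses of [1].

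In this paper we give one. If a sweep has Lipschitz constant $K\ge1$ in the maximum norm and the rate for $\omega'$ is at least $g$, then the rate for $\omega$ is at least $g/C(g)$, where $C(g)$ is the explicit quantity (3.2). For all $K\ge1$ and $0<g<-\ln(1-\omega')$, we construct surjective M-functions that approach this bound. They are Lipschitz continuous but nonsmooth, and their dimension depends on the parameters. In particular, however close $\omega<\omega'<1$ may be, there are problems on which the two rates differ by a factor arbitrarily close to two. We also show that, with overlapping blocks, raising $r$ can delay convergence by arbitrarily many steps.

The closest work in technique concerns the Krasnosel'skii–Mann iteration. Cominetti, Soto and Vaisman [6] treated its iterates as random averages. Bravo and Cominetti [7] bounded the distances between iterates by transportation problems, and built an extremal nonexpansive mapping from the dual solutions. We borrow both ideas. Here two sequences with different parameters are compared in the partial ordering, the mapping may be expansive, and the extremal example has to be a finite-dimensional M-function. The truncated profile in Lemma 3 is modelled on the subsolutions used for spreading speeds, as in [8].

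## 2. THE NONLINEAR MULTISPLITTING AOR METHOD

Inequalities, maxima and positive parts of vectors are understood componentwise. We write $\|\cdot\|$ for the maximum norm and $\mathbf 1=(1,\dots,1)^T$. A vector $x$ is *feasible* if $x\ge0$ and $F(x)\ge0$.

Let $J_1,\dots,J_\alpha$ cover $\{1,\dots,n\}$. Let $E_1,\dots,E_\alpha$ be nonnegative diagonal matrices with sum $I$, where $E_i$ vanishes outside $J_i$. We always impose the hypotheses of [1, Theorems 1 and 2]:

**(A)** For each $i$, the mapping $f^{(i)}:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$ is continuous and $f^{(i)}(x;x)=F(x)$. The component $f_m^{(i)}(x;y)$ is nonincreasing in $x$ and in $y_j$ for $j\ne m$, and is strictly increasing in $y_m$. The starting vector $x^0$ is feasible, $r\in[0,1]$, and $\omega\in(0,1]$.

**METHOD.** Given $x$, perform the following for each $i$ and for $m=1,\dots,n$ in turn. If $m\notin J_i$, put $\hat x_m^i=\tilde x_m^i=x_m$. Otherwise put

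$$\hat x_m^i=\min\left\{\xi\ge0\ \middle|\ f_m^{(i)}(x;\tilde x_1^i,\dots,\tilde x_{m-1}^i,\xi,x_{m+1},\dots,x_n)\ge0\right\}\tag{2.1}$$

and $\tilde x_m^i=r\hat x_m^i+(1-r)x_m$. The *sweep* is the mapping $H(x)=\sum_iE_i\hat x^i$, and the iteration is

$$x^{p+1}=(1-\omega)x^p+\omega H(x^p).\tag{2.2}$$

This is the method of [1], whose further projections onto $\mathbb R^n_+$ are inactive for these parameters. Note that $H$ does not depend on $\omega$.

Two splittings will be used. The *point Jacobi splitting* is

$$f^{(i)}_m(x;y)=F_m(x_1,\dots,x_{m-1},y_m,x_{m+1},\dots,x_n).$$

The *standard multisplitting* [1, (2.1)] agrees with it for $m\notin J_i$. For $m\in J_i$, it evaluates $F_m$ at the vector that equals $y$ on $J_i$ and $x$ elsewhere.

## 3. DEFINITIONS AND PRELIMINARY RESULTS

The mapping $F$ is a *Z-function* if $F_m$ is nonincreasing in $x_j$ for $j\ne m$. It is an *M-function* if, in addition, $F(x)\le F(y)$ implies $x\le y$.

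Fix $0<\omega<\omega'\le1$. Let $\{x^p\}$ and $\{y^p\}$ be the sequences (2.2) for $\omega$ and $\omega'$, respectively, with the same sweep and with $y^0=x^0$. By [1, Theorems 1 and 2], both are nonincreasing, they converge to the same solution $x^*$ of (1.1), and $y^p\le x^p$. Their asymptotic rates are

$$\gamma(\omega)=\liminf_{p\to\infty}\frac{-\ln\|x^p-x^*\|}{p},\qquad \gamma(\omega')=\liminf_{p\to\infty}\frac{-\ln\|y^p-x^*\|}{p}.$$

We assume $\Delta=\|x^0-x^*\|>0$.

**Lemma 1.** *The sweep is an isotone mapping of the order interval $[0,x^0]$ into itself. Moreover, $H(y^p)\ge x^*$ for all $p$.*

**Proof.** Let $x\in[0,x^0]$, and suppose $\tilde x^i_j\in[0,x_j^0]$ for $j<m$. At $\xi=x_m^0$, the function in (2.1) is at least $F_m(x^0)\ge0$. Hence $\hat x_m^i$ exists, and $\hat x_m^i,\tilde x_m^i\in[0,x_m^0]$. Raising $x$ and the earlier $\tilde x_j^i$ cannot raise that function, so it cannot lower $\hat x_m^i$. Induction on $m$ proves the first assertion. The sequence $H(y^p)$ is therefore nonincreasing, and by (2.2) its limit is $x^*$. ∎

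In particular, $y^{p+1}-x^*\ge(1-\omega')(y^p-x^*)$. Thus $\gamma(\omega')\le-\ln(1-\omega')$, the bound being $+\infty$ for $\omega'=1$.

For a constant $K\ge1$, we consider the condition

**(L)** $\|H(x)-H(y)\|\le K\|x-y\|$ for all $x,y\in[0,x^0]$.

Since $H(x)\le H(\max\{x,y\})$, it implies

$$\|(H(x)-H(y))_+\|\le K\|(x-y)_+\|.\tag{3.1}$$

Let $U$ be uniformly distributed on $(0,1)$, and put

$$\tau=\min\{i\ge1\mid(1-\omega)^i\le U\},\qquad \tau'=\min\{j\ge1\mid(1-\omega')^j\le U\}.$$

These are geometric random variables with means $1/\omega$ and $1/\omega'$. It is essential that the same $U$ defines both. Set

$$\Phi(s,t)=\mathbb E\,e^{s\tau-t\tau'}\in(0,\infty].$$

A pair $(s,t)$ is *admissible* if $s>0$, $t\ge0$ and $K\Phi(s,t)\le1$. Pairs with small $s$ and large $t$ are admissible. For $g\ge0$, define

$$C(g)=\inf\left\{\frac{t+g}{s}\ \middle|\ (s,t)\text{ is admissible}\right\}.\tag{3.2}$$

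This number depends only on $\omega,\omega',K$ and $g$. It decreases to $C(0)$ as $g\downarrow0$. For $\omega'<1$, we also write

$$\kappa=\left\lceil\frac{\ln(1-\omega')}{\ln(1-\omega)}\right\rceil\ge2.$$

The next three lemmas prepare the extremal example. A *coupling* is a nonnegative array $\Pi=(\Pi_{ij})_{i,j\ge1}$ with row sums $\mathbb P(\tau=i)$ and column sums $\mathbb P(\tau'=j)$. We first recall the classical Fréchet–Hoeffding bound.

**Lemma 2.** *For every coupling, all $i_0,j_0\ge1$ and all $s,t\ge0$,*

$$\sum_{i\ge i_0,\ j\le j_0}\Pi_{ij}\ge\mathbb P(\tau\ge i_0,\ \tau'\le j_0),\qquad \sum_{i,j}\Pi_{ij}e^{si-tj}\ge\Phi(s,t).$$

**Proof.** The first sum is at least $\big((1-\omega)^{i_0-1}-(1-\omega')^{j_0}\big)_+$, which equals the stated probability. For the second inequality, apply the first to the sets $\{(i,j)\mid e^{si}>a,\ e^{-tj}>b\}$ and integrate over $a,b>0$. ∎

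**Lemma 3.** *Let $g>0$ and $0<c<C(g)$. There are integers $N,Z\ge1$, a number $\delta>0$ and a function $w:\mathbb R\to[0,1]$, equal to $1$ on $(-\infty,0]$ and to $0$ on $(Z,\infty)$, such that*

$$K\sum_{i,j\le N}\Pi_{ij}\,e^{gj}\,w(z-i+cj)\ge w(z)+\delta\tag{3.3}$$

*for every coupling $\Pi$ and every $z\le Z$.*

**Proof.** First, for every coupling and every $s\ge0$,

$$K\sum_{i,j}\Pi_{ij}\,e^{gj+s(i-cj)}>1.\tag{3.4}$$

If $sc<g$, this holds because all the exponents are positive. If $sc\ge g$, the pair $(s,sc-g)$ is not admissible, since $c<C(g)$, and Lemma 2 applies.

Second, $\mathbb P(\tau>c\tau')>0$. Otherwise, take $c_1\in(c,C(g))$. Then

$$\mathbb E\,e^{g\tau'+s(\tau-c_1\tau')}\le\mathbb E\,e^{(g-s(c_1-c))\tau'}\to0\qquad(s\to\infty),$$

contrary to (3.4) for $c_1$. So there are $i_0>cj_0$ with $\beta=\mathbb P(\tau=i_0,\tau'=j_0)>0$. Choose an integer $\sigma\ge1$ with $\beta e^{\sigma(i_0-cj_0)}>1$. By Lemma 2, every coupling satisfies

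$$K\sum_{i\ge cj}\Pi_{ij}\,e^{gj+\sigma(i-cj)}>1.\tag{3.5}$$

Now define

$$w_N(z)=\begin{cases}\exp\big(-z_+^2/(2N)\big),&z\le\sigma N,\\0,&z>\sigma N.\end{cases}$$

We claim that, for some $N$,

$$K\sum_{i,j\le N}\Pi_{ij}\,e^{gj}\,\frac{w_N(z-i+cj)}{w_N(z)}\ge1+\frac1N\tag{3.6}$$

for all couplings and all $z\le\sigma N$.

Suppose instead that (3.6) fails for each $N$, at $\Pi^N$ and $z_N$. Along a subsequence, $s_N=(z_N)_+/N$ tends to some $s\in[0,\sigma]$, and $\Pi^N$ tends entrywise to an array $\Pi$. By dominated convergence in each row and column, $\Pi$ is a coupling.

Fix $i,j$ and put $\xi=i-cj$. Since $(z-\xi)_+^2\le(z_+-\xi)^2$, we have

$$\frac{w_N(z_N-\xi)}{w_N(z_N)}\ge\exp\left(s_N\xi-\frac{\xi^2}{2N}\right)$$

whenever $z_N-\xi\le\sigma N$. This condition always holds if $\xi\ge0$. If $s<\sigma$, it holds for each fixed $\xi$ once $N$ is large. Fatou's lemma therefore contradicts (3.4) if $s<\sigma$, and (3.5) if $s=\sigma$.

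This proves the claim. Take $w=w_N$, $Z=\sigma N$ and $\delta=w_N(Z)/N$. ∎

With these constants, put $V=Ke^{gN}$. Let $\pi_i$ and $\pi_j'$, for $1\le i,j\le N+1$, be the distributions of $\min\{\tau,N+1\}$ and $\min\{\tau',N+1\}$.

**Lemma 4.** *For each $z\le Z$, there are $v_1(z),\dots,v_{N+1}(z)\in[0,V]$, with $\min_{j\le N}v_j(z)=0$, such that the numbers*

$$u_i(z)=\min\Big\{v_{N+1}(z),\ \min_{j\le N}\big[v_j(z)+Ke^{gj}w(z-i+cj)\big]\Big\}\qquad(i\le N)$$

*satisfy*

$$\sum_{i=1}^N\pi_iu_i(z)\ge\sum_{j=1}^{N+1}\pi'_jv_j(z)+\delta+w(z).\tag{3.7}$$

**Proof.** Consider the finite transportation problem with marginals $\pi,\pi'$. Let its costs be $c_{ij}=Ke^{gj}w(z-i+cj)$ for $i,j\le N$, and $c_{ij}=0$ if either index is $N+1$. Every transportation plan is the truncation of a coupling. By (3.3), the optimal value is at least $w(z)+\delta$. Linear programming duality gives $u,v\in\mathbb R^{N+1}$ with

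$$u_i-v_j\le c_{ij},\qquad \sum_i\pi_iu_i-\sum_j\pi_j'v_j\ge w(z)+\delta.$$

Each of the following changes preserves these inequalities. First replace $v_j$ by $\max_i(u_i-c_{ij})$, so that $0\le v_{N+1}-v_j\le V$. Next subtract a common constant from $u$ and $v$, so that $\min_{j\le N}v_j=0$. Finally replace $u_i$ by $\min_j(v_j+c_{ij})$. This gives the stated $u_i$ for $i\le N$, and $u_{N+1}=0$. ∎

For $z>Z$, we set all $v_j(z)=0$.

## 4. COMPARISON ANALYSIS OF THE NMAOR $(r,\omega)$-METHOD

We begin with the converse of the comparison theorem.

**Theorem 1.** *Suppose that (A) holds and $0<\omega<\omega'\le1$.*

*(a) If $\omega'<1$, then $x^{\kappa p}\le y^p$ for all $p$. Hence $\gamma(\omega)\ge\gamma(\omega')/\kappa$.*

*(b) If (L) holds and $(s,t)$ is admissible, then*

$$x^q\le y^p+\Delta e^{tp-sq}\,\mathbf 1\qquad(p,q\ge0).\tag{4.1}$$

*(c) If (L) holds and $\gamma(\omega')\ge g$ for some $g\in(0,\infty)$, then $\gamma(\omega)\ge g/C(g)$.*

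**Proof.** For (a), suppose that $x=x^{\kappa p}\le y^p$. As the iterates are nonincreasing, $H(x^q)\le H(x)\le x$ for $q\ge\kappa p$. Since $(1-\omega)^\kappa\le1-\omega'$,

$$x^{\kappa(p+1)}\le(1-\omega)^\kappa x+\big(1-(1-\omega)^\kappa\big)H(x)\le(1-\omega')x+\omega'H(x)\le y^{p+1}.$$

So (a) follows by induction.

For (b), put $a^k=H(x^k)$ and $b^k=H(y^k)$ for $k\ge0$, and $a^k=b^k=x^0$ for $k<0$. Repeated use of (2.2) gives

$$x^q=\mathbb E\,a^{q-\tau},\qquad y^p=\mathbb E\,b^{p-\tau'}.$$

We use induction on $q$, simultaneously for all $p$. For all integers $k<q$ and $l$,

$$\|(a^k-b^l)_+\|\le K\Delta e^{tl-sk}.$$

Indeed, the left side is zero if $l<0$, and it is at most $\Delta$ if $k<0\le l$, by Lemma 1. If $k,l\ge0$, the estimate follows from (3.1) and the induction hypothesis. The last case does not occur for $q=0$. Taking expectations,

$$\|(x^q-y^p)_+\|\le K\Delta e^{tp-sq}\,\Phi(s,t)\le\Delta e^{tp-sq}.$$

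For (c), take $p=\lfloor sq/(t+g)\rfloor$ in (4.1). Then

$$\|x^q-x^*\|\le\|y^p-x^*\|+\Delta e^{tp-sq}\le\exp\left(-\frac{sg}{t+g}\,q+o(q)\right).$$

Optimizing over admissible pairs completes the proof. ∎

Our main result is that (c) cannot be improved, even within the class of surjective M-functions considered in [1, Theorem 3].

**Theorem 2.** *Let $0<\omega<\omega'\le1$, $K\ge1$, $0<g<-\ln(1-\omega')$ and $0<c<C(g)$. There are a dimension $n$, a Lipschitz continuous surjective M-function $F:\mathbb R^n\to\mathbb R^n$ and a feasible $x^0$ with the following property. For the point Jacobi splitting, with any blocks, weights and $r\in[0,1]$, conditions (A) and (L) hold, and*

$$\gamma(\omega')\ge g,\qquad\gamma(\omega)\le g/c.$$

**Proof.** We build a sequence of levels, each consisting of threshold tests on some coordinates. The sequence $\{y^p\}$ will pass one level per step, while $\{x^q\}$ needs about $c$ steps per level. The coordinates are reused periodically on smaller scales, which keeps the dimension finite.

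*Step 1. Construction.* Take $N,Z,\delta,w,V$ and $v_j$ from Lemmas 3 and 4. Put $\lambda=e^{-g}$, so that $1-\omega'<\lambda<1$. Choose an integer $P>N$ with

$$V\lambda^P\le\frac\delta2,\qquad (V+\delta)\left(\frac{1-\omega'}{\lambda}\right)^P\le\frac\delta2.\tag{4.2}$$

There are $n=1+P(Z+1)$ coordinates. One is labelled $0$, and the others are labelled by $\{0,\dots,P-1\}\times\{0,\dots,Z\}$.

A *node of level $l$* is a pair of integers $a=(l,k)$ with $l\ge0$ and $0\le k\le Z$. Its coordinate, position and threshold are

$$m(a)=(l\bmod P,\ k),\qquad z_a=\lfloor cl\rfloor+k-cl,\qquad \theta_a=\lambda^l\Big(\sum_{j=1}^{N+1}\pi_j'v_j(z_a)+\delta\Big).$$

Thus $\delta\lambda^l\le\theta_a\le(V+\delta)\lambda^l$. For $x\in\mathbb R^n$, define the excess at level $l$ by

$$d_l(x)=\begin{cases}\displaystyle\max_{a\text{ of level }l}\,(x_{m(a)}-\theta_a)_+,&l\ge0,\\[2mm](x_0-1)_+,&-N\le l<0.\end{cases}$$

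For a node $a$ of level $l$, put

$$h_a(x)=\min\Big\{\lambda^lv_{N+1}(z_a),\ \min_{1\le j\le N}\big[\lambda^lv_j(z_a)+Kd_{l-j}(x)\big]\Big\}.\tag{4.3}$$

Finally, set $G_0=0$ and $G_m(x)=\max\{h_a(x)\mid m(a)=m\}$ for $m\ne0$, and define

$$F_m(x)=\min\{x_m/2,\ x_m-G_m(x)\}.\tag{4.4}$$

The maximum defining $G_m$ exists because $0\le h_a\le V\lambda^l$. The mapping $G$ is isotone, has Lipschitz constant $K$, and satisfies $0\le G\le V\mathbf 1$. Since $P>N$, the component $G_m$ does not depend on $x_m$.

Hence $F$ is a Lipschitz continuous Z-function, and its point Jacobi splitting has the properties in (A). Formula (2.1) gives $H=G$, so (L) holds. Since $\min_{j\le N}v_j=0$, we have $G(0)=0$ and $F(0)=0$.

*Step 2. $F$ is a surjective M-function.* The equation $F(x)=b$ is equivalent to $x=\max\{2b,\ b+G(x)\}$. The right side is continuous and bounded, so Brouwer's theorem gives a solution.

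Suppose that $F(y)\le F(x)$, but $S=\{m\mid y_m>x_m\}$ is nonempty. Put $\bar y=\max\{x,y\}$. For $m\in S$,

$$F_m(\bar y)\le F_m(y)\le F_m(x)\le x_m/2<\bar y_m/2.$$

Thus $\bar y_m-G_m(\bar y)=F_m(\bar y)\le x_m-G_m(x)$, and we obtain

$$G_m(\bar y)>\bar y_m/2,\qquad G_m(\bar y)>G_m(x)\qquad(m\in S).\tag{4.5}$$

In particular, $0\notin S$. For each $m\in S$, select a node attaining the maximum in $G_m(\bar y)$. Let $a$ be a selected node of least level $l$.

By (4.5), $h_a(\bar y)>h_a(x)$. Hence $d_{l'}(\bar y)>d_{l'}(x)$ for some $l'<l$, and $l'\ge0$ because $0\notin S$. So there is a node $a'$ of level $l'$ such that

$$m'=m(a')\in S,\qquad \bar y_{m'}>\theta_{a'}\ge\delta\lambda^{l'}.$$

The level of the node selected for $m'$ is at least $l>l'$ and is congruent to $l'$ modulo $P$. It is therefore at least $l'+P$. By (4.2),

$$G_{m'}(\bar y)\le V\lambda^{l'+P}\le\delta\lambda^{l'}/2<\bar y_{m'}/2.$$

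This contradicts (4.5), so $F$ is an M-function.

*Step 3. The starting vector.* Choose $R\ge V$, and then an integer $p_0>N$, such that

$$R(1-\omega)^{N+Z}\ge1+\lambda^{-N},\qquad R(1-\omega')^{p_0-N}\le\min\{1,\delta/2\}.\tag{4.6}$$

The vector $x^0=R\mathbf 1$ is feasible. In coordinate $0$, we have $x_0^q=R(1-\omega)^q$ and $y_0^p=R(1-\omega')^p$.

*Step 4. The fast sequence.* We show by induction on $l$ that

$$d_l(y^p)=0\qquad(l\ge-N,\ p\ge p_0+l).\tag{4.7}$$

For $l<0$, this follows from (4.6). Let $l\ge0$. By monotonicity, it suffices to treat $p=p_0+l$.

Let $a$ be a node of level $l$, and let $m=m(a)$. Put $T=P$ if $l\ge P$, and $T=p$ otherwise. By (2.2),

$$y_m^p=(1-\omega')^Ty_m^{p-T}+\sum_{j=1}^T\mathbb P(\tau'=j)\,G_m(y^{p-j}).\tag{4.8}$$

The first term is at most $\delta\lambda^l/2$. For $l<P$, this follows from (4.6) and $1-\omega'<\lambda$. For $l\ge P$, it follows from (4.2), since the induction hypothesis gives $y_m^{p-P}\le(V+\delta)\lambda^{l-P}$.

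For $1\le j\le T$, the nodes with coordinate $m$ contribute to $G_m(y^{p-j})$ as follows.

- A node of level at most $l-P$ contributes zero. Indeed, $p-j\ge p_0+l-P$, so all the excesses in its formula (4.3) vanish.
- The node $a$ contributes at most $\lambda^lv_{\min\{j,N+1\}}(z_a)$, because $d_{l-j}(y^{p-j})=0$ when $j\le N$.
- A node of level at least $l+P$ contributes at most $V\lambda^{l+P}\le\delta\lambda^l/2$.

Substitution in (4.8) yields

$$y_m^p\le\frac{\delta\lambda^l}2+\lambda^l\Big(\sum_{j=1}^{N+1}\pi_j'v_j(z_a)+\frac\delta2\Big)=\theta_a.$$

This proves (4.7). Every coordinate other than $0$ is tested once in every $P$ levels, and $y_0^p\le R\lambda^p$. Hence $\|y^p\|=O(\lambda^p)$. It follows that $x^*=0$ and $\gamma(\omega')\ge g$.

*Step 5. The slow sequence.* We show by induction on $l$ that

$$d_l(x^q)\ge\lambda^l\,w(q-N-cl)\qquad(l\ge-N,\ q\ge0).\tag{4.9}$$

For $l<0$, the right side vanishes unless $q\le N+Z$, and in that case (4.6) applies.

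Let $l\ge0$ and $z=q-N-cl$. We may assume $z\le Z$. Suppose first that $k=q-N-\lfloor cl\rfloor\ge0$. Since $k<z+1$, we have $k\le Z$. Thus $a=(l,k)$ is a node, and $z_a=z$. For $1\le i,j\le N$, we have $q-i\ge0$, and the induction hypothesis gives

$$Kd_{l-j}(x^{q-i})\ge\lambda^lKe^{gj}w(z-i+cj).$$

Consequently $h_a(x^{q-i})\ge\lambda^lu_i(z)$. By (2.2) and (3.7),

$$x^q_{m(a)}\ge\sum_{i=1}^N\pi_i\,h_a(x^{q-i})\ge\lambda^l\sum_{i=1}^N\pi_iu_i(z)\ge\theta_a+\lambda^lw(z).$$

This is the required estimate. For $k=0$, we have $z\le0$ and $w(z)=1$. The cases $k<0$ therefore follow from the monotonicity of $\{x^q\}$, and (4.9) is proved.

Taking $l=\lceil q/c\rceil$, we get $\|x^q\|\ge d_l(x^q)\ge\lambda^{\lceil q/c\rceil}$. Thus $\gamma(\omega)\le g/c$. ∎

In several cases the constant has a closed form.

**Corollary 1.** *Let $g\ge0$.*

*(a) If $\omega'<1$, then $C(g)\le\kappa$. Equality holds whenever*

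$$Ke^g\big((1-\omega)^{\kappa-1}-(1-\omega')\big)\ge1.\tag{4.10}$$

*(b) If $\omega'=1$, then $C(g)$ is the unique root $c\ge1/\omega$ of*

$$\frac{(c-1)^{c-1}}{c^c\,\omega\,(1-\omega)^{c-1}}=Ke^g.\tag{4.11}$$

*In particular, $C(g)\sim\ln K/|\ln(1-\omega)|$ as $K\to\infty$.*

*(c) If $K=1$, then $C(0)=\omega'/\omega$.*

*(d) Over all problems satisfying (A) with $\gamma(\omega')>0$, the supremum of $\gamma(\omega')/\gamma(\omega)$ is $\kappa$ if $\omega'<1$, and is infinite if $\omega'=1$.*

**Proof.** (a) We have $\tau\le\kappa\tau'$, so $(s,\kappa s+\ln K)$ is admissible for every $s>0$. Letting $s\to\infty$ gives $C(g)\le\kappa$. The event $\{\tau=\kappa,\ \tau'=1\}$ has probability $\beta=(1-\omega)^{\kappa-1}-(1-\omega')>0$. Every admissible pair therefore satisfies $K\beta e^{\kappa s-t}\le1$. Under (4.10), this gives $t+g\ge\kappa s$.

(b) Here $\tau'=1$. Hence $c\le C(g)$ if and only if

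$$\sup_{s>0}\big(cs-\ln\mathbb Ee^{s\tau}\big)\le g+\ln K.$$

We have $\mathbb Ee^{s\tau}=\omega e^s/(1-(1-\omega)e^s)$ wherever the expectation is finite. The supremum is zero for $c\le1/\omega$. For $c>1/\omega$, it is attained at $(1-\omega)e^s=1-1/c$ and equals the logarithm of the left side of (4.11). This function of $c$ is strictly increasing there, and it is asymptotic to $c|\ln(1-\omega)|$.

(c) Jensen's inequality gives $\Phi(s,t)\ge e^{s/\omega-t/\omega'}$, so $C(0)\ge\omega'/\omega$. For $c>\omega'/\omega$, the function $s\mapsto\Phi(s,cs)$ has value $1$ and negative derivative at $s=0$. Thus $(s,cs)$ is admissible for small $s>0$.

(d) Combine Theorem 1(a) and Theorem 2 with (a) and (b), taking $K$ large. ∎

The same constant governs the componentwise comparison of the iterates.

**Corollary 2.** *Fix $\omega,\omega',K$ and $c>0$. If $c>C(0)$, there are $A,\eta>0$ such that every problem satisfying (A) and (L), in every dimension, obeys*

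$$x^{\lceil cp\rceil}\le y^p+A\Delta e^{-\eta p}\,\mathbf 1\qquad(p\ge0).$$

*If $c<C(0)$, no such constants exist.*

**Proof.** If $c>C(0)$, apply (4.1) with an admissible pair satisfying $t<cs$.

Suppose that such constants exist for some $c<C(0)$. Choose $c_1\in(c,C(0))$ and $0<g<\min\{\eta,-\ln(1-\omega')\}$. Theorem 2 gives a problem with $\gamma(\omega')\ge g$ and $\gamma(\omega)\le g/c_1$. The assumed inequality gives $\gamma(\omega)\ge g/c$, a contradiction. ∎

We finally turn to the other parameter, which is kept fixed in [1, Theorem 2].

**Theorem 3.** *Let $0<r<r'\le1$, and let $L\ge1$ be an integer. There is a continuous piecewise linear surjective M-function, with solution $x^*=0$ and a standard multisplitting into three overlapping blocks, that has the following property. From the feasible vector $\mathbf 1$, the NMAOR $(r,1)$-method reaches $x^*$ within three steps, while the error of the NMAOR $(r',1)$-method still has norm $1$ after $L$ steps.*

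**Proof.** Let $\varphi$ and $\psi$ be continuous, nondecreasing, piecewise linear functions. Let $\varphi$ equal $0$ on $(-\infty,1-r]$ and $1$ on $[1,\infty)$. Let $\psi$ equal $0$ on $(-\infty,r]$ and $1$ on $[r',\infty)$.

Order the coordinates as $c_0,a_1,b_1,c_1,\dots,a_L,b_L,c_L$. Put $F(x)=x-G(x)$, where

$$G_{c_0}=0,\qquad G_{a_l}=G_{b_l}=\varphi(x_{c_{l-1}}),\qquad G_{c_l}=\min\{\varphi(x_{a_l}),\psi(x_{b_l})\}.$$

Each component of $G$ is isotone and depends only on earlier coordinates. Forward substitution shows that $F$ is a surjective M-function. Moreover, $F(0)=0$ and $F(\mathbf 1)\ge0$.

Let $J_1$ and $J_2$ contain the coordinates with odd and even subscripts, respectively, and let $J_3$ contain all coordinates. Give $b_l$ weight one in $J_3$. Give every other coordinate weight one in its parity block.

For $0\le x\le\mathbf 1$ and either relaxation factor, induction along the coordinates gives $\hat x^3=0$ and $\tilde x^3\le(1-r)\mathbf 1$. So all coordinates $b_l$ vanish after one step.

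With the factor $r$, the parity blocks then have $\tilde x_{b_l}\le r$. Hence all coordinates $c_l$ vanish after two steps, and all coordinates $a_l$ vanish after three.

With the factor $r'$, suppose that $x_{c_{l-1}}=x_{a_l}=1$. The parity block of $l$ does not contain $c_{l-1}$, so it computes

$$\hat x_{a_l}=\hat x_{b_l}=1,\qquad \tilde x_{a_l}=1,\qquad \tilde x_{b_l}\ge r',\qquad \hat x_{c_l}=1.$$

By induction on $p$, the coordinates $a_l$ and $c_l$ equal $1$ at every step $p\le l$. Taking $l=L$ completes the proof. ∎

## 5. SOME REMARKS

**Remark 1.** The example of Theorem 2 also serves for the standard multisplitting with $r=0$ and arbitrary blocks, or with singleton blocks and arbitrary $r\in[0,1]$. In both cases the sweep is again $G$. We do not claim that $C(g)$ is sharp for every prescribed splitting, or in every fixed dimension.

**Remark 2.** The levels in Theorem 2 accumulate at the solution. If all nodes above some level $L$ are deleted, where $L\ge P$, then $F$ remains a surjective M-function and the sweep vanishes near $x^*$. Relations (4.7) and (4.9) still hold for $l\le L$, with the same proofs. Smoothness of the sweep near the solution therefore does not prevent the slowdown from lasting for arbitrarily many steps.

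**Remark 3.** The proof of Theorem 1 uses only the form (2.2) of the iteration and the order properties of $H$. It applies to every continuous isotone self-mapping of an order interval, started from the upper endpoint. After a diagonal scaling, the norm in (L) may be any weighted maximum norm.

## 6. NUMERICAL VALUES

The following values are evaluations of the formulas in Corollary 1. Table 1 compares $\omega=1/2$ with $\omega'=1$, for which the linear theory predicts a ratio close to $2$ on slowly converging problems. A Lipschitz constant of $1.7$ already permits twice that ratio.

**Table 1. The sharp ratio for $\omega=1/2$, $\omega'=1$.**

| $Ke^g$ | 1 | 32/27 | 27/16 | ≈ 2.62 | ≈ 4.29 | ≈ 39.7 |
|---|---|---|---|---|---|---|
| $C(g)$ | 2 | 3 | 4 | 5 | 6 | 10 |

Table 2 concerns $\omega'<1$. Its first row uses the two acceleration factors that appear in the tables of [1].

**Table 2. The supremum of the ratio over all problems.**

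| $\omega$ | $\omega'$ | $\omega'/\omega$ | $\kappa$ | A value of $K$ that gives $C(g)=\kappa$ for all $g$ |
|---|---|---|---|---|
| 0.96 | 0.98 | ≈ 1.02 | 2 | 50 |
| 0.50 | 0.60 | 1.20 | 2 | 10 |
| 0.50 | 0.90 | 1.80 | 4 | 40 |
| 0.50 | 0.99 | 1.98 | 7 | 178 |

## REFERENCES

1. Z.-Z. Bai, The monotone convergence of a class of parallel nonlinear relaxation methods for nonlinear complementarity problems, *Computers Math. Applic.* **31** (12), 17–33 (1996).
2. W.C. Rheinboldt, On M-functions and their application to nonlinear Gauss–Seidel iterations and to network flows, *J. Math. Anal. Appl.* **32**, 274–307 (1970).
3. J.J. Moré, Classes of functions and feasibility conditions in nonlinear complementarity problems, *Math. Programming* **6**, 327–338 (1974).
4. G. Alefeld and P. Volkmann, Regular splittings and monotone iteration functions, *Numer. Math.* **46**, 213–228 (1985).
5. J.M. Ortega and M.L. Rockoff, Nonlinear difference equations and Gauss–Seidel type iterative methods, *SIAM J. Numer. Anal.* **3**, 497–513 (1966).
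6. R. Cominetti, J.A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skii–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.* **199**, 757–772 (2014).
7. M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.* **227**, 163–188 (2018).
8. H.F. Weinberger, Long-time behavior of a class of biological models, *SIAM J. Math. Anal.* **13**, 353–396 (1982).
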